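\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\head}[1]{\medskip\noindent{\bf #1:}}

\title{Blank Marks Suffice: A Sharper Characterization of\\
Context-Free Languages by Fallback Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fallback automata model a parser that handles center-embedding by going back
and re-reading, and they are known to accept exactly the context-free languages.
That characterization, however, relies on storing a state in every mark left on
the input. We show that the marks need store nothing. Nondeterministic fallback
automata with blank marks, which never fall back twice in a row, accept all
context-free languages, and can do so with one accepting computation per parse
tree of a grammar in quadratic Greibach form. Some context-free languages are
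lost if these automata are deterministic, if their re-reading is counter-free,
or if it ignores the letters. We also show that, over a fixed alphabet, the
worst-case cost of turning an $n$-state fallback automaton into a grammar is
$2^{O(n^2)}$, and that this is tight for eight letters. The earlier simulation
was doubly exponential.
\end{abstract}

\section{Introduction}
Can re-reading replace a stack? A parser that meets an embedded clause must
suspend its work on the outer clause and resume it later. In software this is
done by saving the state on a stack. \citet{MESYP} found such a stack of saved
states implausible as a brain mechanism, and proposed that the parser recovers
its state by returning to an earlier word and going over the sentence again.
They abstracted this idea into the {\em fallback automaton} (FBA), a
nondeterministic finite automaton that can mark input symbols and jump back to
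the latest mark. Their main theorem says that FBAs, and even a restricted kind
called weak FBAs, accept exactly the context-free languages.

That theorem leaves our question open. When an FBA marks a symbol, it writes its
current state into the mark, so the marks form a stack of saved states. A weak
FBA relies on this stack entirely: it never changes state while passing over the
symbols that follow the mark.

In this paper we take the saved states away. Call an FBA {\em blank} if all of
its marks look alike. Our main result is that nondeterministic blank FBAs still
accept {\em every} context-free language. They can do so without ever falling
back twice in a row, and with marks and fallbacks at least $d$ symbols apart for
any fixed $d$. The construction adds no ambiguity, so it also characterizes the
unambiguous context-free languages.

The difficulty is one of rate. A blank mark can convey a stack symbol through
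its position modulo a constant, but then each symbol occupies a long stretch of
input, while a grammar may demand a new stack symbol at every letter. Spelling a
symbol with several marks is also costly, because each fallback uses up an input
symbol. Our solution is to avoid recording most of the stack. When the stack
grows quickly, the automaton notes only where the growth took place and the
states at its two ends. It decides what was pushed later, when it re-reads that
part of the input.

The resulting automaton guesses, and when it re-reads it looks at the letters
and counts them modulo a constant. We prove that none of these three abilities
can be dropped. Finally, we make the equivalence of FBAs, weak FBAs and grammars
quantitative, with matching upper and lower bounds of the form $2^{\Theta(n^2)}$.

\section{Background}
\subsection{Fallback Automata}
We recall the model of \citet{MESYP}. An FBA $A=(\Sigma,K,I,F,\Delta)$ has
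alphabet $\Sigma$, states $K$, initial states $I$, accepting states $F$ and
rules $\Delta$. Each tape cell holds an input letter and a {\em type}: $f$
(fresh), $s$ (seen), or a state, in which case the cell is {\em marked}. A rule
\[(a,\tau,p)\to(q,o),\qquad o\in\{s,\checkmark,\leftarrow\},\]
applies in state $p$ on a cell with letter $a$ and type $\tau$, and leads to
state $q$. The cell gets type $p$ if $o=\checkmark$, and type $s$ otherwise. If
$o={\leftarrow}$, the head {\em falls back} to the nearest marked cell on its
left, and the computation fails if there is none. Otherwise the head moves one
cell right. The action $\checkmark$ is allowed only on fresh cells, and
$\leftarrow$ only on fresh or marked cells. A computation starts on cell $1$ in
a state of $I$, with all cells fresh. It accepts if the head passes the last
cell in a state of $F$.

Fallbacks thus come in {\em chains}. A chain starts at a fresh cell $i$ and
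removes one or more marks, the last of them at some cell $j$. It is followed by
a {\em rescan} of the seen cells $j+1,\dots,i$. Let
\[\mu(a)=\{(p,q): (a,s,p)\to(q,s)\text{ is a rule}\},\]
and extend $\mu$ to words by composing relations. A rescan of $w$ can lead from
$p$ to $q$ exactly when $(p,q)\in\mu(w)$. We write $M=\mu(\Sigma^*)$, so
$|M|\le 2^{|K|^2}$.

We call an FBA {\em single} if it never falls back from a marked cell, and
{\em idle} if it never changes state on a seen cell. A {\em weak} FBA is one that
is both. The theorem of \citet{MESYP} is
{\bf weak-FBA} $=$ {\bf FBA} $=$ {\bf CFL}.

\subsection{Grammars and Stacks}\label{sec:pda}
A grammar is in {\em quadratic Greibach form} if its rules have the shapes
$X\to a$, $X\to aY$ and $X\to aYZ$. For every context-free $L$, the language
$L\setminus\{\epsilon\}$ has such a grammar, which can be chosen unambiguous if
$L$ is unambiguous \citep{Greibach,SS}.

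Such a grammar gives a pushdown automaton $P$, whose stack alphabet $\Gamma$ is
the set of nonterminals and whose state set is $Q=\Gamma\cup\{\mathrm{end}\}$.
In state $X$, reading $a$:
\begin{itemize}
\item a rule $X\to aY$ lets $P$ enter $Y$;
\item a rule $X\to aYZ$ lets $P$ push $Z$ and enter $Y$;
\item a rule $X\to a$ lets $P$ pop the top symbol $Z$ and enter $Z$, or enter
$\mathrm{end}$ without popping.
\end{itemize}
$P$ starts in the start symbol with an empty stack, and accepts in
$\mathrm{end}$ with an empty stack. Its accepting runs correspond bijectively to
leftmost derivations, and hence to parse trees. Every move reads one letter,
changes the height by at most one, and inspects the stack only if it pops.

A weak FBA can simulate $P$ directly. Its state holds the next move of $P$,
guessed in advance, and a bit saying whether the stack is empty. It pushes by
marking. It pops by falling back and reading the pushed symbol and the old bit
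from the mark. The number of states is linear in the number of moves of $P$.

\subsection{Machines That Write Little}
Characterizations of {\bf CFL} by machines with restricted writing go back to
the limited automata of \citet{Hibbard}, which \citet{Pig} restricted further.
\citet{PP} proved exponential upper and lower bounds for converting 2-limited
automata to pushdown automata. These models have a work alphabet that depends on
the language. So do the pointer pushdown automata of \citet{RC}, which can return
to the position of a push. The overhead-free machines of \citet{HMT} accept all
context-free languages with no extra symbols, but may overwrite their input
freely.

The closest earlier result is due to \citet{JMP}. They characterize {\bf CFL} by
machines that move right without writing and move left only by erasing the
current cell, and they show that deleting cells instead of erasing them gives a
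weaker model. The unerased cells behave much like blank marks. However, those
machines may make any number of trips back between two new input symbols,
whereas a single FBA pays one input symbol for each mark it visits. Theorem~2(c)
shows that at this rate a blank FBA cannot afford to treat the seen text as
erased. Theorem~2(a) extends the phenomenon behind their result on deletion,
from rescans that skip the text to all counter-free rescans.

Spreading a short code over a long block is a familiar device; see, for example,
the non-erasing Chomsky--Sch\"utzenberger theorem of \citet{CRSP}. We use it too.

\section{Blank Marks}
\head{Definition} An FBA is {\em blank} if its rules ignore the state stored in
a mark: if $(a,\tau,p)\to(q,o)$ is a rule for one $\tau\in K$, then it is a rule
for every $\tau\in K$. An FBA is {\em unambiguous} if it has at most one
accepting computation on each word. We write {\bf blank-single-FBA} for the
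class of languages accepted by nondeterministic FBAs that are blank and single.

\head{Theorem 1} {\bf blank-single-FBA} $=$ {\bf weak-FBA} $=$ {\bf FBA} $=$
{\bf CFL}.

More precisely, let $G$ be a grammar in quadratic Greibach form and let $d\ge1$.
There are a constant $B$ and a blank single FBA such that:
\begin{itemize}
\item[(a)] on every word, its number of accepting computations equals the number
of parse trees in $G$;
\item[(b)] it marks and falls back only at positions divisible by $d$;
\item[(c)] its rescans are deterministic, and record only the first $2B$ letters
rescanned and the length of the rescan modulo $B$.
\end{itemize}
Moreover, unambiguous blank single FBAs and unambiguous FBAs both accept exactly
the unambiguous context-free languages.

\head{Proof outline} Cut the stack of $P$ into chunks of $k$ symbols and the
input into blocks of $B=k^2$ letters. Among the chunks that a block leaves
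behind, only the lowest can contain symbols pushed in earlier blocks. We record
that chunk in full. Each of the others is pushed entirely within a factor of the
block, and we record only the endpoints of the factor and the states there. This
takes $O(\log k)$ bits per chunk, so a block produces $O(k\log k)$ bits in all.
That is few enough to be written in the positions of widely spaced marks. The
simulation runs one block ahead of the head, so that these marks lie to the left
of the text they refer to, and falling back to them brings that text into view.
The Appendix contains the complete proof of this theorem and of the next two.

\section{What Cannot Be Removed}
\head{Definition} An FBA has {\em counter-free rescans} if there is an $E\ge1$
with $\mu(w^{E+1})=\mu(w^E)$ for all words $w$. It has {\em blind rescans} if
$\mu(a)$ is the same for all letters $a$. It is {\em deterministic} if it has one
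initial state and at most one rule for each left side.

\medskip
The first two conditions restrict only the rescans, and leave the rules for
fresh and marked cells arbitrary. Idle automata have counter-free rescans, as do
automata that inspect only a bounded window after the mark.

\head{Theorem 2} There are deterministic context-free languages $L_1$ and $L_2$
such that:
\begin{itemize}
\item[(a)] no blank FBA with counter-free rescans accepts $L_1$;
\item[(b)] no deterministic blank FBA accepts $L_1$;
\item[(c)] no blank single FBA with blind rescans accepts $L_2$.
\end{itemize}
In (a) and (b), repeated fallbacks are allowed.

\head{Proof outline} A word of $L_1$ is a sequence of clauses $a^jb^ea^j$,
followed by a question about the parities of the exponents $e$. A pumping
argument shows that, to check a long clause, any FBA must remove all marks on or
just before its $b$'s. The surviving marks all lie on $a$'s, and neither a
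counter-free rescan nor a deterministic chain can learn enough from them. For
$L_2$, the second part of the input is too short to let blind rescans retrieve
the first part.

\head{Corollary} Of the eight classes of FBAs obtained by imposing a subset of
the conditions blank, idle and single, the two that impose both blank and idle
accept proper subclasses of {\bf CFL}. The other six accept exactly {\bf CFL}.

\medskip
Indeed, the first two miss $L_1$. Each of the other six contains either all weak
FBAs or all blank single FBAs.

\section{The Cost of the Equivalence}
The simulation of an FBA in \citet{MESYP} first applies a subset construction,
and then uses vectors indexed by the new states as stack symbols. Its size is
therefore doubly exponential. One exponential is enough, and it is needed even
when the marks are blank. In this section grammars are taken to omit the empty
word.

\head{Theorem 3} Over any fixed alphabet, every $n$-state FBA has an equivalent
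grammar in Chomsky normal form with $2^{O(n^2)}$ nonterminals, and an equivalent
weak FBA with $2^{O(n^2)}$ states. Over an alphabet of eight letters, there are
blank single FBAs with $O(n)$ states for which both numbers must be
$2^{\Omega(n^2)}$.

\head{Proof outline} For the upper bound, a nonterminal needs to remember only
two states and the relation $\mu$ of its yield. For the lower bound, the input
lists a relation on $n$ points and then queries it many times. An FBA answers
each query by re-reading, while a grammar must carry all $n^2$ bits of the
relation in its nonterminals.

\section{Discussion}
With nondeterminism, a finite control and a nested set of bookmarks are enough
for all context-free languages. No state has to be saved at a bookmark. This
supports the proposal of \citet{MESYP} that re-reading can do the work of a
stack of saved states. It is a statement about expressive power only: our
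automata have very many states, and we make no claim that the brain uses
anything like their encoding.

Two questions remain open. First, our automaton keeps its finite control when it
falls back, whereas the neural parser that inspired the model resets it. Which
languages are accepted if the marks are blank and every fallback leads to one
fixed state? Second, Theorem~2(b) shows that one kind of mark does not give
deterministic FBAs all deterministic context-free languages. Does some fixed
number of kinds suffice?

\section{Appendix}
\subsection{From Automata to Grammars}
All three theorems use the following lemma. It combines the usual triple
construction with the idea, also used by \citet{MESYP}, of summarizing a factor
by its effect on rescans. A {\em span} of a parse tree is the interval of cells
derived from a node with nonempty yield.

\head{Lemma 1} Every FBA $A$ has an equivalent grammar $G_A$, with a set of start
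symbols and $|K|^2|M|+|K|$ nonterminals, in which each right side is $\epsilon$
or a letter followed by at most two nonterminals. For each word $x$ there is a
map from the accepting computations on $x$ {\em onto} the parse trees of $x$ with
the following property. If the tree of a computation has a span $[j,i]$ with
$i<|x|$, then no cell of $[j,i]$ is marked when the head first reaches $i+1$.

\head{Proof} Say that $p$ {\em falls through} a nonempty word $y$ to $q$ if $A$,
started in state $p$ at the beginning of a fresh copy of $y$, can stay inside $y$
until a chain that starts at the last cell of $y$ falls back out of $y$, entering
state $q$. By then all marks in $y$ have been removed.

For $m\in M$, the nonterminal $[p,q,m]$ is to generate the words $y$ with
$\mu(y)=m$ through which $p$ falls to $q$. The nonterminal $[p]$ is to generate
the words accepted from state $p$. The start symbols are the $[p]$ with $p\in I$.
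We take $[p]\to\epsilon$ for $p\in F$, together with the following productions.
\begin{enumerate}
\item If $(a,f,p)\to(q,\leftarrow)$, take $[p,q,\mu(a)]\to a$.
\item If $(a,f,p)\to(p',s)$, take $[p,q,\mu(a)m]\to a[p',q,m]$ and $[p]\to a[p']$.
\item If $(a,f,p)\to(p',\checkmark)$, take $[p]\to a[p']$.
\item If $(a,f,p)\to(p',\checkmark)$ and $(a,p,r)\to(q,\leftarrow)$, take
$[p,q,\mu(a)m]\to a[p',r,m]$.
\item If $(a,f,p)\to(p',\checkmark)$, $(a,p,r)\to(r',s)$ and $(r',p'')\in m$, take
\[[p,q,\mu(a)mm']\to a[p',r,m][p'',q,m']\quad\text{and}\quad
[p]\to a[p',r,m][p''].\]
\end{enumerate}
These cases list what can happen at the first cell. The automaton may (1) fall
back at once, (2) pass the cell, (3) mark it and never return, (4) mark it,
return, and fall back again, or (5) mark it, return, and rescan.

A computation belongs to exactly one case, and it determines the states and the
shorter subcomputations named there. By induction on length, it determines a
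parse tree. Conversely, computations for the children of a node can be joined,
using the rules that justify its production, into a computation that decomposes
in just that way. So the nonterminals generate the intended languages, and every
parse tree arises from a computation.

Finally, the span of a node $[p]$ ends at $|x|$. A span ending earlier belongs to
a node $[p,q,m]$, so the chain from its last cell removes all marks in it.
$\square$

\subsection{Proof of Theorem 1}
Let $P$ be the pushdown automaton obtained from $G$ in Section~\ref{sec:pda}.
Stacks are written with the top on the right. Let $k$ be an integer to be chosen
later, and put $B=k^2$. Cut a nonempty input into blocks $y_1,\dots,y_T$ of
length $B$, except that $1\le|y_T|\le B$. We first reorganize the runs of $P$
into one round per block, and then carry out the rounds on an FBA.

\head{Records and rounds} A run of $P$ is {\em rising} if it starts with an empty
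stack and the stack is nonempty after every move. The run with no moves counts as
rising. There are two kinds of {\em record}.
\begin{itemize}
\item A {\em literal} is a word $\gamma\in\Gamma^k$. It has one {\em expansion},
whose {\em value} is $\gamma$.
\item A {\em reference} is a triple $(p,z,p')$, where $p,p'\in Q$ and $z$ is an
occurrence of a factor in a block. Its expansions are the rising runs on $z$ from
$p$ to $p'$ that end at height $k$. The value of an expansion is its final stack.
\end{itemize}
Between rounds we keep a state $q$, a list of records, and a remainder
$\rho\in\Gamma^*$ with $|\rho|<k$. Initially $q$ is the start state, and the list
and remainder are empty.

A {\em round} on a block $y$ first chooses $r\ge0$, removes the last $r$ records,
and chooses an expansion of each. Let $\sigma$ be the concatenation of their
values, followed by $\rho$. The round then does one of two things.
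\begin{itemize}
\item[(i)] It chooses a run on $y$ from $(q,\sigma)$ to some $(q',\rho')$ with
$|\rho'|<k$.
\item[(ii)] It chooses a factorization $y=uz_1\cdots z_gv$, with $g\ge0$ and all
$|z_i|\ge k$, and states $p_0,\dots,p_g$. It chooses a run on $u$ from
$(q,\sigma)$ to some $(p_0,\gamma)$ with $|\gamma|=k$, whose height is less than
$k$ at some time (possibly the start). It chooses a rising run on $v$ from $p_g$
to some $(q',\rho')$ with $|\rho'|<k$. It appends the records
\[\gamma,\ (p_0,z_1,p_1),\ \dots,\ (p_{g-1},z_g,p_g).\]
\end{itemize}
The new state and remainder are $q'$ and $\rho'$. No runs on the $z_i$ are chosen
in this round. A sequence of rounds {\em accepts} if it ends in state
$\mathrm{end}$ with no records and an empty remainder.

In both cases the height gets below $k$ from $|\sigma|\ge rk$ within $k^2$ moves,
so $r\le k$. Also $g\le k$.

\head{Lemma 2} The accepting sequences of rounds on $y_1,\dots,y_T$ are in
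bijection with the accepting runs of $P$ on $y_1\cdots y_T$.

\head{Proof} Define a {\em history} of length $t$ to be a sequence of $t$ rounds,
together with an expansion of each record still on the list. We construct, by
induction on $t$, a bijection from histories to runs on $y_1\cdots y_t$. The run
will end in the current state $q$, and its final stack will consist of the values
of these expansions followed by $\rho$. The case $t=0$ is trivial.

A history of length $t+1$ contains a history of length $t$, since each record
present after round $t$ receives its expansion either in round $t+1$ or at the
end. The additional data are the number $r$, the choices made in (i) or (ii), and
expansions of the new references. These data give a continuation of the run over
$y_{t+1}$. In case (i) it is the chosen run. In case (ii) it is the run on $u$,
followed by the expansions on $z_1,\dots,z_g$ and the run on $v$, each performed
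on top of the stack left so far. In both cases the values of the unremoved
records lie untouched underneath, and the final stack has the required form.

It remains to see that every continuation arises exactly once. Let $h$ be its
minimum height, including the start, and let $\ell=\lfloor h/k\rfloor$. In a
round, the height never goes below that of the unremoved records, and at some
time it exceeds it by less than $k$. So exactly $\ell$ records must be left in
place. This determines $r$, and $r\ge0$ because $|\rho|<k$. From now on, measure
heights above $\ell k$.

If the final height is less than $k$, only case (i) applies, and in exactly one
way. Otherwise write the final height as $(g+1)k+h'$ with $g\ge0$ and
$0\le h'<k$. Since all pieces after $u$ must be rising, the cuts between pieces
must be at the last times at which the height equals $k,2k,\dots,(g+1)k$. The
height is less than $k$ at some time and changes by at most one per move. Hence
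these last times exist, occur in this order, and come after every time of height
less than $k$. After each of them the height stays strictly larger. Cutting there
gives valid data for (ii).

This completes the induction. For $t=T$, a run ends with an empty stack exactly
when its history has no records left and an empty remainder. Such a history is
just a sequence of rounds. $\square$

\head{The code} Our {\em digits} are the elements of the disjoint union
$\Gamma^{2d}\cup\{0,1,\$,\bot\}$. Number them $0,\dots,m-1$, and note that $m$
does not depend on $k$. A mark at position $j$ will stand for digit $c$ if
$j\equiv dc\pmod{dm}$.

The code of a record starts with a delimiter, which is $\bot$ if it is the
leftmost record on the tape and $\$$ otherwise. A literal continues with $k/(2d)$
digits from $\Gamma^{2d}$. A reference $(p,z,p')$ continues with
$\lambda=\lceil\log_2(|Q|^2B^2)\rceil$ bits, which give $p$, $p'$, and the first
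and last positions of $z$ within its block. The letters of $z$ are not encoded.

Choose $k$ to be a multiple of $2dm$, so large that $\lambda\le k/(2d)$ and
\begin{equation}\label{budget}
d\,k\Bigl(\frac{k}{2d}+1\Bigr)
+dm\Bigl(\frac{k}{2d}+1+k(\lambda+1)\Bigr)+2\ \le\ k^2 .
\end{equation}
This is possible because the left side is $k^2/2+O(k\log k)$.

\head{Reading and writing digits} The FBA counts fresh cells modulo $B$. To write
a digit, it advances to the next fresh cell with the right residue and marks it.
This uses at most $dm$ fresh cells.

To read and remove the last digit, it advances to the next fresh cell $i$
divisible by $d$ and falls back. This uses at most $d$ fresh cells. At the mark,
in position $j$, it moves right without looking at the stored state. During the
rescan it records $i-j$ modulo $B$ and the first $2B$ letters (all of them, if
there are fewer), and leaves the rest of its control unchanged. On reaching the
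next fresh cell it knows $j$ modulo $B$. Since $dm$ divides $B$, it knows the
digit. These will be the only marks and fallbacks, so the FBA is blank and single
and satisfies (b) and (c).

\head{The schedule} The FBA guesses each block before reaching it, together with
a flag saying whether it is the last. It checks each guess as it crosses the
block. The guess of $y_1$ and the choices of round $1$ are made by the choice of
initial state. The records of round $1$, of which there are at most $k+1$, are
kept in the finite control along with $y_1$. All later records go on the tape.
The list of records is thus a bounded part in the control followed by a part on
the tape. The control also holds $q$, $\rho$, and a bit saying whether the tape
part is empty. This bit changes when $\bot$ is written or read.

While crossing a block $y_t$ that is not the last, the FBA performs round $t+1$:
\begin{enumerate}
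\item It guesses $y_{t+1}$, its flag, and the number $r\le k$.
\item It removes the last $r$ records, reading the digits of each down to its
delimiter. If the tape part runs out, it takes the rest from the control. It
fails if there are too few.
\item It makes the remaining choices of the round.
\item It writes the codes of the new records.
\end{enumerate}
Step 2 reads at most $k$ codes, each of at most $k/(2d)+1$ digits. Step 4 writes
at most one literal and $k$ references. Allowing one fresh cell for each of steps
1 and 3, inequality (\ref{budget}) shows that the round is finished within $y_t$.

For step 3, the FBA must know the letters of $z$ for each reference $(p,z,p')$
that it removes. This is clear for references kept in the control. A reference on
the tape was written in some block $y_{t'}$ with $t'<t$, and refers to
$y_{t'+1}$. Let $j$ be the position of its delimiter. Then $y_{t'+1}$ lies within
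the $2B$ cells after $j$, at an offset determined by $j$ modulo $B$. If $t'+1<t$,
the rescan from $j$ passes over all of $y_{t'+1}$ and records it. If $t'+1=t$,
the rescan may stop inside that block, but the control holds its guess for the
rest. So it suffices to append the unread part of the current block to any
recorded word shorter than $2B$. In either case the FBA obtains $y_{t'+1}$, and
from it $z$.

In the last block the FBA only checks its guess. It is in an accepting state
exactly when it has just finished that block and the sequence of rounds accepts.
All data in the control have size bounded in terms of $G$, $d$ and $k$, so there
are finitely many states.

\head{Conclusion} Let every nondeterministic choice be recorded in the state
entered when it is made, so that different choices give different computations.
In an accepting computation the guessed blocks and flags are correct, and hence
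determined by the input. The only other choices are those of the rounds.
Accepting computations therefore correspond bijectively to accepting sequences of
rounds, and Lemma~2 gives (a).

The empty word can be added, with one accepting computation, by a new initial and
accepting state with no rules. So every context-free language has a blank single
FBA, which is unambiguous if the language is. Conversely, by Lemma~1 every FBA
accepts a context-free language, and $G_A$ is unambiguous if $A$ is. The
inclusion {\bf CFL} $\subseteq$ {\bf weak-FBA} was recalled in
Section~\ref{sec:pda}. $\square$

\subsection{Proof of Theorem 2}
The language $L_1$ consists of the words
\[a^{j_1}b^{e_1}a^{j_1}\ a^{j_2}b^{e_2}a^{j_2}\cdots a^{j_n}b^{e_n}a^{j_n}\ v
\qquad(n,j_t,e_t\ge1)\]
in which $v\in\{0,1,\star\}^+$ matches a prefix of the bit string
$\pi=(e_n\bmod2)\cdots(e_1\bmod2)$. Here $0$ and $1$ match themselves, and
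$\star$ matches any word of $0^*1$. A deterministic pushdown automaton accepts
$L_1$. It checks each clause and then pushes its parity bit. At the end it pops
the bits against $v$, using $\epsilon$-moves for $\star$.

\head{Lemma 3} Let $A$ be any FBA accepting $L_1$, and let $E\ge1$. The following
holds for all large $n$. Let
\[u=\prod_{t=1}^{n}a^{n^2}b^{e_t}a^{n^2},\qquad 1\le e_t\le E+1,\]
and let $v\in\{0,1,\star\}^+$ have length at most $n$. In every accepting
computation on $uv$, when the head first reaches $v$, no $b$ is marked, and none
of the $E$ cells preceding any factor $b^{e_t}$ is marked.

\head{Proof} Let $N$ be the number of nonterminals of $G_A$. In its parse trees,
each cell starts the span of exactly one node, and any two spans are nested or
disjoint. Fix $n$, the $e_t$ and $v$, with $uv\in L_1$. Consider the family of
words
\[a^{\ell_0}b^{e_1}a^{\ell_1}\cdots b^{e_n}a^{\ell_n}v\qquad(\ell_r\ge1).\]
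Put $j_1=\ell_0$ and $j_{r+1}=\ell_r-j_r$ for $1\le r\le n$. Such a word is in
$L_1$ exactly when $j_1,\dots,j_n\ge1$ and $j_{n+1}=0$. In particular, changing
just one $\ell_r$ takes a word out of $L_1$.

Call the factor $a^{\ell_r}$ {\em zone} $r$. A {\em place} is a zone, or a single
cell outside the zones. There are at most $(E+4)n$ places. Two facts hold for
every parse tree of a word in the family.

First, a span contained in one zone has length less than $2^N$. Otherwise its
subtree has at least $2^N$ nodes with nonempty yield, so two of them on one path
have the same label. Pumping between these changes just one $\ell_r$.

Second, suppose that more than $N$ spans start in one place and end in a given
different place. They start at different cells, so the first place is a zone, say
zone $r$. They all contain its last cell, so they are nested, and two have the
same label. Each pumping between these two adds $\delta>0$ letters to zone $r$
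and $\delta'\ge0$ letters to the second place. We must have $\delta'>0$, so the
second place is a zone $r'>r$. If $r'\ge r+2$, each pumping lowers $j_{r+2}$ by
$\delta$, and eventually makes it negative. Hence $r'=r+1$. Since $j_{n+1}$
changes by $\pm(\delta-\delta')$, we get $\delta=\delta'$. Thus the pumping
changes $j_{r+1}$ and no other $j_t$.

Now fix $t\in\{1,\dots,n\}$. We claim that every parse tree of a word in the
family with $j_t=n^2$ has more than $E$ spans from zone $t-1$ to zone $t$. If
not, take a counterexample with the shortest yield. Suppose it has more than $N$
spans from zone $r$ to zone $r+1$, for some $r\ne t-1$. Cut out the part between
two of them with the same label. The inner span survives, so all zones stay
nonempty. The value $j_t$ is unchanged, and each surviving span starts and ends
in the same places as before. This gives a shorter counterexample, which is
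impossible.

Hence at most $N+E$ spans join any two different places, and at most
$C=(N+E)(E+4)n$ spans have exactly one end in zone $t$. Each cell of zone $t$
either starts one of these spans, or lies in a maximal span contained in the
zone. Consider the parent of such a maximal span. The parent of a second child
ends where the child ends, and the parent of a first child starts one cell before
the child. So the parent has exactly one end in the zone, except possibly when
the child starts at the first cell of the zone. There are thus at most $2C+1$
maximal spans, and
\[n^2=j_t\le\ell_t\le C+(2C+1)2^N=O(n).\]
This is false for large $n$, which proves the claim.

Apply the claim to the tree of the given computation. For each $t$, the outermost
span from zone $t-1$ to zone $t$ covers $b^{e_t}$ and the $E$ cells before it. By
Lemma~1 these cells are unmarked when the head first gets beyond the span, and
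only fresh cells can be marked. $\square$

\medskip
Suppose that a blank FBA has read a prefix $u=u_1\cdots u_{|u|}$, and its head
has just reached the next fresh cell. Its {\em memory} is its state, together
with the list of pairs
\[\bigl(u_j,\ \mu(u_{j+1}\cdots u_{|u|})\bigr)\]
for the marked cells $j$, from left to right. A later visit to $j$ depends on $u$
only through the first component, and a rescan from $j$ only through the second.
So a continuation of the computation that removes at most $h$ of these marks
depends only on the state and the last $h$ pairs (the whole list, if it is
shorter). It can be carried out equally well after any other prefix that gives
the same data.

\head{Proof of (a)} Suppose that $A$ accepts $L_1$, is blank, and has
counter-free rescans with constant $E$. Take the $2^n$ words $u$ of Lemma~3 with
all $e_t\in\{E,E+1\}$. They have different parity strings $\pi$. For each one,
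fix an accepting computation on $u\pi$, and consider its memory after $u$.

By Lemma~3, every mark lies on an $a$. Unless it is among the last $E$ cells of
$u$, it is followed by at least $E$ more $a$'s. Such a mark in zone $n-h$
contributes the pair
\[\bigl(a,\ \mu((a^Eb^E)^ha^E)\bigr),\]
and this pair is the same for all $h\ge E$. The memory is therefore determined by
the state, the marks on the last $E$ cells, and $E+1$ counts of marks: one for
each $h<E$ and one for $h\ge E$. As $|u|=O(n^3)$, the number of possibilities is
polynomial in $n$. For large $n$, two words $u\ne u'$ give the same memory. Then
$A$ accepts $u\pi'$, where $\pi'$ is the parity string of $u'$. This word is not
in $L_1$. $\square$

\head{Proof of (b)} We use a counting argument of the kind familiar from
real-time computation \citep{Rosenberg}. Suppose that $A$ accepts $L_1$ and is
blank and deterministic. Let $h$ be large. For each $c\in\{1,\dots,h\}^h$, let
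$u_c$ be the word of Lemma~3, with $E=1$, whose parity string is
$0^{c_1}1\cdots0^{c_h}1$. It has $n\ge2h$ clauses. For $1\le t,r\le h$, the word
$v=\star^{t-1}0^r1$ has length at most $2h$, and $u_cv\in L_1$ exactly when
$c_t=r$.

The computation on $u_c$ is unique and extends to an accepting one with such a
$v$. By Lemma~3 it leaves marks only on $a$'s. Suppose that a later chain visits
more than $|K|$ of these marks. Then it arrives at two of them in the same state.
Since $A$ is blank and deterministic, the chain continues periodically until the
marks run out, and the computation fails.

So an accepting computation on $u_cv$ removes at most $2h|K|$ of the marks
present after $u_c$. The state and the last $2h|K|$ pairs of the memory therefore
determine which words $v$ above are accepted, and hence determine $c$. But they
take at most $|K|(|M|+1)^{2h|K|}$ values, which is less than $h^h$ for large $h$.
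$\square$

\head{Proof of (c)} Let $\Omega$ be an alphabet of $32$ letters, disjoint from
$\{0,1\}$. Extend a bijection $\varphi:\Omega\to\{0,1\}^5$ to words, and let
\[L_2=\{\varphi(v)v^R: v\in\Omega^*\},\]
where $v^R$ is the reversal of $v$. This language is deterministic context-free.

Suppose that a blank single FBA with blind rescans accepts it. For each
$v\in\Omega^n$, fix an accepting computation and consider its memory after
$\varphi(v)$. At most $n$ marks are removed afterwards, so only the last $n$
pairs matter. As the rescans are blind, each pair is determined by the position
of the mark and the bit under it. The state and these pairs thus take at most
\[|K|\,2^n\sum_{t\le n}\binom{5n}{t}\ \le\ |K|\,2^n\,(5^5/4^4)^n\ \le\ |K|\,25^n\]
values. For large $n$ this is less than $32^n$, so two words $v\ne w$ give the
same value. Then $\varphi(v)w^R$ is accepted, and it is not in $L_2$. $\square$

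\subsection{Proof of Theorem 3}
\head{Upper bounds} The grammar $G_A$ has $N\le n^22^{n^2}+n$ nonterminals. Its
right sides contain at most one letter and two nonterminals, so the standard
conversion gives a Chomsky normal form with $O(N^2+|\Sigma|)$ nonterminals.
Alternatively, eliminate the $\epsilon$-rules of $G_A$ and give a new start
symbol the rules of all the old start symbols. The result is in quadratic
Greibach form, with $O(|\Sigma|N^3)$ rules. Section~\ref{sec:pda} turns it into a
weak FBA with $2^{O(n^2)}$ states, and one more state handles the empty word.

\head{Lower bounds} For a relation $R\subseteq\{1,\dots,n\}^2$, let $x_R$ list
the rows of its $0$--$1$ matrix, each followed by a semicolon. The {\em query}
for a pair $(p,q)$ is the word $\langle c^p\,?\,c^q\rangle$.

The automaton $A_n$ checks that its input lies in
$\#^*\{0,1,;\}^*(\langle c^+?\,c^+\rangle)^*$, and marks every $\#$. In a query it
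counts $p\le n$ and falls back at the question mark. During the rescan it passes
the remaining $\#$'s and $p-1$ semicolons, and counts columns in the next row. It
stops counting at a nondeterministically chosen $1$ of that row, and fails if it
chooses none. It carries the column number to the first fresh cell and compares
it with $q$. Only one counter is in use at a time, so $A_n$ has $O(n)$ states. It
is blank and single. For a word $w$ over the four letters used in queries, it
accepts $\#^Tx_Rw$ exactly when $w$ is a concatenation of at most $T$ queries for
pairs in $R$.

Take an equivalent grammar in Chomsky normal form, with $N$ nonterminals. For
nonempty $R$, let $w_R$ be the concatenation of the queries for all pairs in $R$.
Let $H=2(|x_R|+1)$, and fix a parse tree of
\[\#^{H|R|}\,x_R\,w_R^{\,H}.\]
Follow the path from the root to the nonterminal that produces the last letter of
$x_R$. Each edge of the path has a sibling subtree on its left or on its right,
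and the right siblings together yield $w_R^H$. At most $|x_R|$ edges have a left
sibling containing a letter of $x_R$. Removing those edges leaves at most
$|x_R|+1$ subpaths. Along one of them, the right siblings yield a factor $z$ of
$w_R^H$ of length at least $2|w_R|$, which must contain $w_R$. This subpath is a
derivation
\[X\Rightarrow^*\#^e\,Y\,z.\]
Assign to $R$ the pair $(X,Y)$ and a bit saying whether $e>0$.

Suppose that $R$ and $R'$ receive the same data. In the tree for $R'$, replace
the chosen derivation by the one for $R$. Because the bits agree, any change on
the left occurs within the initial string of $\#$'s. The new yield is therefore
$\#^Tx_{R'}w$, where $w$ uses only the letters of queries and contains $w_R$. It
is accepted, so $w$ is a concatenation of queries for pairs in $R'$. The brackets
ensure that each query of $w_R$ is one of them. Thus $R\subseteq R'$, and by
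symmetry $R=R'$. It follows that
\[2N^2\ge2^{n^2}-1.\]

Finally, take an equivalent weak FBA with $S$ states. Each of its relations
$\mu(a)$ is contained in the identity, so $\mu(w)$ depends only on the set of
letters in $w$, and $|M|\le2^8$. Lemma~1 and the conversion above give a grammar
in Chomsky normal form with $O(S^4)$ nonterminals. Hence $S\ge2^{\Omega(n^2)}$.
$\square$

\begin{thebibliography}{99}

\bibitem[Crespi Reghizzi and San Pietro(2019)]{CRSP}
Stefano Crespi Reghizzi and Pierluigi San Pietro. 2019.
Non-erasing Chomsky--Sch\"utzenberger theorem with grammar-independent alphabet.
{\em Information and Computation}, 269. arXiv:1805.04003.

\bibitem[Greibach(1965)]{Greibach}
Sheila A. Greibach. 1965.
A new normal-form theorem for context-free phrase structure grammars.
{\em Journal of the ACM}, 12(1):42--52.

\bibitem[Hemaspaandra et~al.(2004)]{HMT}
Lane A. Hemaspaandra, Proshanto Mukherji, and Till Tantau. 2004.
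Overhead-free computation, DCFLs, and CFLs. arXiv:cs/0410035.

\bibitem[Hibbard(1967)]{Hibbard}
Thomas N. Hibbard. 1967.
A generalization of context-free determinism.
{\em Information and Control}, 11:196--238.

\bibitem[Jan\v{c}ar et~al.(1996)]{JMP}
Petr Jan\v{c}ar, Franti\v{s}ek Mr\'az, and Martin Pl\'atek. 1996.
Forgetting automata and context-free languages.
{\em Acta Informatica}, 33:409--420.

\bibitem[Mitropolsky et~al.(2022)]{MESYP}
Daniel Mitropolsky, Adiba Ejaz, Mirah Shi, Mihalis Yannakakis, and Christos H.
Papadimitriou. 2022.
Center-embedding and constituency in the brain and a new characterization of
context-free languages. arXiv:2206.13217.

\bibitem[Pighizzini(2016)]{Pig}
Giovanni Pighizzini. 2016.
Strongly limited automata. {\em Fundamenta Informaticae}, 148.

\bibitem[Pighizzini and Pisoni(2015)]{PP}
Giovanni Pighizzini and Andrea Pisoni. 2015.
Limited automata and context-free languages. {\em Fundamenta Informaticae}, 136.

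\bibitem[Rosenberg(1967)]{Rosenberg}
Arnold L. Rosenberg. 1967.
Real-time definable languages. {\em Journal of the ACM}, 14(4):645--662.

\bibitem[Rubtsov and Chudinov(2024)]{RC}
Alexander Rubtsov and Nikita Chudinov. 2024.
Computational model for parsing expression grammars.
In {\em Proceedings of MFCS 2024}. arXiv:2406.14911.

\bibitem[Salomaa and Soittola(1978)]{SS}
Arto Salomaa and Matti Soittola. 1978.
{\em Automata-Theoretic Aspects of Formal Power Series}, Chapter IV. Springer.

\end{thebibliography}
\end{document}
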